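\documentclass[12pt,a4paper]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,lmodern,a4wide,hyperref}
\newcommand{\dif}{\mathop{}\!\mathrm{d}}
\newcommand{\R}{\mathbb{R}}
\DeclareMathOperator{\meas}{meas}
\DeclareMathOperator{\cl}{cl}
\DeclareMathOperator{\co}{co}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\diam}{diam}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{remark}{Remark}[section]
\newtheorem{example}{Example}[section]

\title{Shadowing by Exact Stationary Solutions: A Substitute for Compactness in Nonconvex Continuous-Time Programming}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Asymptotic Karush-Kuhn-Tucker (AKKT) conditions in continuous time describe almost everywhere limits of the iterates of a numerical method. We show that the augmented Lagrangian method may have no such limit, even along a subsequence, and we prove convergence theorems that do not need one. The problems have smooth data, bounded and possibly nonconvex pointwise feasible sets, and compact memory terms. Suppose that the Hamiltonian has no continuum of local minimizers at a common level, which is true after adding to the integrand almost any time-independent polynomial of a fixed degree. Suppose also that the nonlocal constraints, if any, satisfy a Slater-type condition. Then exact stationary solutions exist, although optimal solutions may not. If, moreover, the memory term is convex, every minimizing sequence is asymptotic in $L^q$, $q<\infty$, to a sequence of exact stationary solutions. This is a form of Ekeland's principle with no error in the optimality conditions. For memory of finite rank, the same asymptotic property holds, without these three assumptions, for all bounded AKKT sequences whose residuals vanish in measure and whose nonlocal multipliers are bounded. Stationary solutions are KKT solutions, with measurable multipliers, when the pointwise constraints have the cone-continuity property.
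\end{abstract}

\section{Introduction}

Continuous-time programming goes back to Bellman's bottleneck problems \cite{Bellman}, in which a decision is taken at each instant and past decisions act on the present through an integral. For nonlinear problems with pointwise constraints, Karush-Kuhn-Tucker (KKT) conditions are available under several constraint qualifications; see, for instance, \cite{Monte}.

Sequential optimality conditions connect these results with numerical methods. In finite dimensions, feasible limit points of augmented Lagrangian methods satisfy the asymptotic KKT (AKKT) conditions \cite{AHM,BM}. The cone-continuity property (CCP) is the weakest constraint qualification under which AKKT implies KKT \cite{CCP}. This scheme was carried to Banach spaces in \cite{BKMW,KSW}, to optimal control in \cite{MO}, and to continuous-time programming by do Monte, Moreira and de Oliveira \cite{AKKT,CQ}.

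The scheme starts from a limit of the iterates: an almost everywhere limit in \cite{CQ}, and an $L^1$ limit of the controls in \cite{MO}. In function spaces, however, boundedness provides only weak limit points, and in a nonconvex problem these need not be feasible. If the problem has memory, it may also have no optimal solution, and it is then unclear whether there is any KKT solution to approach. We ask what the iterates say about genuine KKT solutions when they do not converge.

The classical remedies answer different questions. Relaxed controls supply limit points \cite{WP}, but these are measure-valued. Ekeland's principle \cite{Ekeland} gives ordinary functions, but they satisfy the optimality conditions only approximately. Generic well-posedness theorems \cite{IZ} produce minimizers of a perturbed problem. Neustadt's existence theorem \cite{Neustadt} needs no convexity in the control, but does not allow even a quadratic running cost in the state. Closest in spirit to the present work is the study of scalar double-well energies in \cite{BHJPS}, where many exact equilibria exist although the infimum is not attained.

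We replace convergence by \emph{shadowing}: a sequence is shadowed if its distance, in norm, from the set of exact stationary solutions tends to zero. Under CCP, stationary solutions are KKT solutions with measurable multipliers. The data are continuously differentiable, the pointwise feasible sets are uniformly bounded, and the memory is compact. The results are as follows.
\begin{itemize}
\item The augmented Lagrangian method can fail to have an almost everywhere convergent subsequence. This happens for a problem without memory, with full-rank constraints, bounded multipliers and unique global solutions of all subproblems (Example~\ref{ex:alm}).
\item If the memory has finite rank, every bounded AKKT sequence, with residuals vanishing in measure and bounded nonlocal multipliers, is shadowed (Theorem~\ref{thm:finite}).
\item For memory of arbitrary rank, assume a Slater-type condition on the nonlocal constraints and a \emph{no-valley condition} on the Hamiltonian. Then stationary solutions exist (Theorem~\ref{thm:exist}). If the memory term is convex, every minimizing sequence is shadowed (Theorem~\ref{thm:main}). This is the main result. Neither that convexity nor the no-valley condition can be omitted from it.
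\item For nonconvex memory without nonlocal constraints, the no-valley condition implies that every relaxed local minimizer that is an isolated extremal is a weak limit of stationary solutions (Theorem~\ref{thm:nonlinear}).
\item The no-valley condition holds after adding to the integrand almost any time-independent polynomial of a fixed degree (Theorem~\ref{thm:generic}). Such perturbations do not, in general, restore the existence of optimal solutions.
\end{itemize}
To our knowledge, no general shadowing theorem of this kind was previously available.

The main proof rests on the fact that, in the absence of valleys, the \emph{local} minimizers of the Hamiltonian depend lower semicontinuously on the costate. Global minimizers do not. Combining continuous selections with a fixed point theorem is a classical method for nonconvex differential inclusions \cite{AC,BC,Fry}, and lower semicontinuous inverses were used for implicit equations by Ricceri \cite{Ricceri}. To control where the fixed point lies, we select local minimizers that either stay near a given function or lower the Hamiltonian by a definite amount. Near-optimality leaves little room for the second alternative.

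Section~\ref{sec:prelim} contains the preliminaries. Sections~\ref{sec:finite} and~\ref{sec:main} treat finite and arbitrary memory. Section~\ref{sec:criteria} gives sufficient criteria for the no-valley condition, and the last section presents conclusions.

\section{Preliminaries}\label{sec:prelim}

We study the problem
$$
\begin{array}{ll}
\text{minimize} & P(x)=\displaystyle\int_0^T\phi(x(t),t)\dif t+G(f[x])\\[2mm]
\text{subject to} & h(x(t),t)=0,\quad g(x(t),t)\le 0\quad\text{a.e. } t\in[0,T],\\
& Af[x]\in C,\quad x\in L^\infty([0,T];\R^n).
\end{array}
\eqno{\text{(CTP)}}
$$
The functions $\phi,f,h,g$ are defined on $\R^n\times[0,T]$ and take values in $\R,\R^d,\R^p,\R^m$, respectively. We write $f[x](t)=f(x(t),t)$ and $L^2=L^2([0,T];\R^d)$. The \emph{memory} consists of $G:L^2\to\R$ and $A:L^2\to Y$. The problem of \cite{CQ} corresponds to $G=0$ and $Y=\{0\}$.

Let $P^*$ be the infimum in (CTP), and put
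\begin{align*}
S(t)&=\{\xi\in\R^n: h(\xi,t)=0,\ g(\xi,t)\le0\},\\
V&=\{z\in L^2: z(t)\in\co f(S(t),t)\ \text{a.e.}\}.
\end{align*}
The following two assumptions are in force throughout the paper.
\begin{itemize}
\item[(H1)] The functions $\phi,f,h,g$ are measurable in $t$, continuously differentiable in the first argument, and bounded on bounded sets. The sets $S(t)$ are nonempty and lie in a fixed closed ball $X$.
\item[(H2)] $G$ is Fr\'echet differentiable, and $\nabla G$ maps weakly convergent sequences to norm convergent ones. $Y$ is a separable Banach space, $A$ is linear and compact, and $C\subset Y$ is nonempty, closed and convex.
\end{itemize}
The Slater-type condition, which is assumed only where stated, is
\begin{itemize}
\item[(H3)] $0\in\operatorname{int}(C-AV)$.
\end{itemize}
It holds trivially if $Y=\{0\}$.

We denote by $\mathcal X$ the set of measurable functions with values in $X$. The ball may be enlarged to contain any given bounded sequence. By (H2) and the mean value theorem, $G$ is weakly sequentially continuous and Lipschitz on bounded sets. The set $V$ is convex and weakly compact.

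\begin{definition}
The memory is \emph{convex} if $G$ is convex. It is \emph{finite} if $\dim Y<\infty$ and $G=G_0\circ B$, where $B$ is a bounded linear map into a Euclidean space and $G_0$ is continuously differentiable.
\end{definition}

Finite memory covers finitely many integral constraints. Convex memory covers systems $\dot y=My+f(x,t)$ with a given initial state, convex $C^1$ running and terminal costs in $y$, and convex endpoint or state constraints. It places no convexity requirement on $\phi$, $f$ or $S(t)$. Nonlinear systems $\dot y=a(y)+b(y)f(x,t)$, with $a,b$ of class $C^1$ and with bounded derivatives, lead to functionals $G$ that are in general nonconvex.

Measurability in $[0,T]\times\R^N$ refers to the product of the Lebesgue and Borel $\sigma$-algebras. We use the measurable projection and selection theorems \cite[Chapter 8]{AF} without further comment.

The Hamiltonian and its minimum value are
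$$
H(\xi,\omega,t)=\phi(\xi,t)+\omega\cdot f(\xi,t),\qquad
\mu(\omega,t)=\min_{\xi\in S(t)}H(\xi,\omega,t).
$$
Let $\Lambda(\omega,t)$ be the set of local minimizers of $H(\cdot,\omega,t)$ on $S(t)$. With $g^\pm=\max\{\pm g,0\}$, define the residual
$$
r(\xi,\omega,t)=|h|+|g^+|+\inf_{u\in\R^p,\ v\in\R^m_+}
\Big\{|\nabla_\xi H+\nabla_\xi h^\top u+\nabla_\xi g^\top v|+v\cdot g^-\Big\}.
$$
The set $\Gamma(\omega,t)$ of AKKT points consists of the limits of sequences $\xi^j$ with $r(\xi^j,\omega,t)\to0$.

\begin{lemma}\label{lem:gamma}
The graph of $\Gamma$ is measurable, the graph of each $\Gamma(\cdot,t)$ is closed, and
$$
\cl\Lambda(\omega,t)\subset\Gamma(\omega,t)\subset S(t).
$$
A point of $\Gamma(\omega,t)$ at which CCP holds is a KKT point for the minimization of $H(\cdot,\omega,t)$ on $S(t)$.
\end{lemma}
\begin{proof}
We have $\xi\in\Gamma(\omega,t)$ exactly when $r(\cdot,\omega,t)$ has infimum zero on every open ball around $\xi$. This infimum can be taken over rational points and rational multipliers, which gives measurability. The graph of $\Gamma(\cdot,t)$ is closed because $r$ is Lipschitz in $\omega$, locally uniformly in $\xi$. The inclusion in $S(t)$ is clear. The quadratic penalty argument of \cite{AHM} gives $\Lambda\subset\Gamma$, since its multipliers $v$ are multiples of $g^+$. Finally, $v\cdot g^-\to0$ forces the multipliers of inactive constraints to tend to zero, so the last assertion follows from \cite{CCP}.
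\end{proof}

\begin{definition}
A feasible $x$ is a \emph{stationary solution} if there is $\eta$ in the normal cone $N_C(Af[x])$ such that
\begin{equation}\label{eq:stat}
x(t)\in\Gamma(w(t),t)\quad\text{a.e.},\qquad\text{where } w=\nabla G(f[x])+A^*\eta.
\end{equation}
It is a \emph{KKT solution} if, for such a costate $w$, there are measurable $u$ and $v\ge0$ such that, almost everywhere along $x$,
$$
\nabla_\xi H(x,w,t)+\nabla_\xi h^\top u+\nabla_\xi g^\top v=0,\qquad v\cdot g=0.
$$
\end{definition}

\begin{remark}\label{rem:kkt}
Suppose that, for almost every $t$, CCP holds at every point of $S(t)$. This is so for affine constraints and under the Mangasarian-Fromovitz or constant rank conditions \cite{CCP}. By Lemma~\ref{lem:gamma} and measurable selection, stationary solutions are then KKT solutions, and every result below can be read in that way. The multipliers are essentially bounded, as required in \cite{CQ}, if $\nabla_\xi H$ is essentially bounded along $(x,w)$ and the active gradients are uniformly linearly independent.
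\end{remark}

\begin{definition}\label{def:seq}
Let $\{x^k\}\subset\mathcal X$.
\begin{itemize}
\item[(a)] It is an \emph{AKKT sequence} if there are $c^k\in C$ and a bounded sequence $\eta^k\in N_C(c^k)$ such that $Af[x^k]-c^k\to0$ and $r(x^k(\cdot),w^k(\cdot),\cdot)\to0$ in measure, where $w^k=\nabla G(f[x^k])+A^*\eta^k$.
\item[(b)] It is a \emph{minimizing sequence} if $|h[x^k]|+|g^+[x^k]|\to0$ in measure, $\dist(Af[x^k],C)\to0$ and $\limsup P(x^k)\le P^*$.
\item[(c)] It is \emph{shadowed} if there are stationary solutions $\bar x^k$ with $x^k-\bar x^k\to0$ in measure or, equivalently, in $L^q$ for every $q\in[1,\infty)$.
\end{itemize}
\end{definition}

In \cite{CQ} the Lagrangian gradients need only converge weakly. That is too little for shadowing, as one sees by taking $\phi(\xi,t)=\xi^2$ and Rademacher functions $x^k$.

We use two known theorems. A set of functions is \emph{decomposable} if, together with $x$ and $x'$, it contains $1_Ex+1_{E^c}x'$ for every measurable $E$.

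\begin{theorem}[Fryszkowski \cite{Fry}; see also \cite{BC}]\label{thm:fry}
A lower semicontinuous set-valued map from a compact metric space to $L^1([0,T];\R^n)$, with nonempty closed decomposable values, has a continuous selection.
\end{theorem}

\begin{theorem}[Horn \cite{Horn}]\label{thm:horn}
Let $K_0\subset K_1\subset K_2$ be nonempty convex subsets of a Banach space, with $K_0,K_2$ compact and $K_1$ open in $K_2$. Let $\Phi:K_2\to K_2$ be continuous. If $\Phi^j(K_1)\subset K_0$ for all sufficiently large $j$, then $\Phi$ has a fixed point in $K_0$.
\end{theorem}

Finally, we recall the safeguarded augmented Lagrangian method (compare \cite{BM,AKKT,KSW}), for a Hilbert space $Y$. Write the constraints as $c(x)\in D$, where $c(x)=(h[x],g[x],Af[x])$ and $D=\{0\}\times L^2([0,T];\R^m_-)\times C$. With the natural Hilbert norm, let
$$
L_\rho(x,\lambda)=P(x)+\frac\rho2\dist\Big(c(x)+\frac\lambda\rho,D\Big)^2-\frac{\|\lambda\|^2}{2\rho}.
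$$
Iteration $k$ computes an approximate minimizer or stationary point $x^k$ of $L_{\rho_k}(\cdot,\lambda^k)$ and sets
$$
e^k=c(x^k)-\operatorname{proj}_D\big(c(x^k)+\lambda^k/\rho_k\big),\qquad
(u^k,v^k,\eta^k)=\lambda^k+\rho_ke^k.
$$
The estimate $\lambda^{k+1}$ is chosen in a fixed bounded subset of $L^\infty\times L^\infty\times Y$, and equals $(u^k,v^k,\eta^k)$ if this triple lies in that set. The parameter $\rho_k$ is kept if $\|e^k\|\le\tau\|e^{k-1}\|$, where $\tau\in(0,1)$, and is otherwise multiplied by a fixed factor greater than one.

\section{Shadowing with finite memory}\label{sec:finite}

We first show that limit points may be missing even without memory.

\begin{example}\label{ex:alm}
Let $T=1$ and $x=(x_1,x_2)\in\mathbb C^2\times\mathbb C\cong\R^6$, with the real inner product. The constraints are
$$
x_1=0,\qquad |x_2|^2-1=0.
$$
Their Jacobian has full rank, uniformly on the feasible set. Put $\alpha=2+t\in(\pi/2,\pi)$, $a=-4\cos\alpha>0$, and
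$$
\gamma(\zeta)=(\sqrt a\,\zeta,\zeta^2),\qquad
\delta(\zeta)=\gamma(\zeta)-\gamma(e^{-i\alpha}\zeta),\qquad
\zeta=\frac{2x_2}{1+|x_2|^2}.
$$
Then $|\zeta|\le1$, with equality exactly when $|x_2|=1$, in which case $\zeta=x_2$. The integrand, which is rational in $x$, is
$$
\phi(x,t)=-\langle\gamma(\zeta),x_1\rangle+|x_1|^2|\delta(\zeta)|^2-\langle x_1,\delta(\zeta)\rangle^2.
$$

Suppose that the multiplier estimate at time $t$ is $(\gamma(\zeta_0),0)$, with $|\zeta_0|=1$. The integrand of $L_\rho$ is
\begin{multline*}
-\frac{|\gamma(\zeta)-\gamma(\zeta_0)|^2}{2\rho}
+\frac\rho2\Big|x_1-\frac{\gamma(\zeta)-\gamma(\zeta_0)}{\rho}\Big|^2\\
+\big(|x_1|^2|\delta(\zeta)|^2-\langle x_1,\delta(\zeta)\rangle^2\big)
+\frac\rho2(|x_2|^2-1)^2.
\end{multline*}
The last three terms are nonnegative. The function $|\gamma(\zeta)-\gamma(\zeta_0)|^2$ is strictly subharmonic, so its maximizers on the unit disc lie on the circle. At $\zeta=e^{i\theta}\zeta_0$ it equals a constant minus $4(\cos\theta-\cos\alpha)^2$. Hence the first term is minimal exactly at $x_2=e^{\pm i\alpha}\zeta_0$.

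For the plus sign, the other three terms vanish at $x_1=\delta(\zeta)/\rho$. For the minus sign they cannot all vanish, because the first components of $\gamma(\zeta)-\gamma(\zeta_0)$ and $\delta(\zeta)$ have the nonreal ratio $-e^{i\alpha}$. The subproblem therefore has a unique global minimizer, and the updated multiplier is $(\gamma(e^{i\alpha}\zeta_0),0)$.

Start from $\lambda^1=(\gamma(1),0)$ and solve the subproblems exactly. The multipliers have pointwise norm at most $\sqrt5$, so a sufficiently large safeguard never acts. Whatever the penalty parameters,
$$
x_2^k(t)=e^{ik(2+t)}.
$$
This sequence has modulus one and converges weakly to zero. Thus no subsequence converges almost everywhere, and every weak limit point is infeasible.
\end{example}

These iterates are nevertheless shadowed. The general proof needs a form of the openness of vector measures \cite{Samet} that applies to nonconvergent sequences. We prove it by an induction on faces, in the manner of Olech \cite{Olech}.

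\begin{lemma}\label{lem:open}
Let $Z$ be a measurable set-valued map with nonempty compact values in $X$. Let $a:X\times[0,T]\to\R^N$ be an integrably bounded Carath\'eodory function. Suppose that $x^k\in\mathcal X$, $\dist(x^k(\cdot),Z(\cdot))\to0$ in measure, and $\int a[x^k]\dif t\to b$. Then $Z$ has measurable selections $\bar x^k$ with $\int a[\bar x^k]\dif t=b$ and $\bar x^k-x^k\to0$ in measure.
\end{lemma}
\begin{proof}
By Lyapunov's theorem, the set $I$ of integrals $\int a[x]\dif t$ over selections $x$ of $Z$ is compact and convex \cite[Section 8.6]{AF}. Replacing $x^k(t)$ by a nearest point of $Z(t)$, we may assume that $x^k$ is a selection. Then $b_k=\int a[x^k]\dif t$ and $b$ belong to $I$. We use induction on $\dim I$.

Suppose that $b$ lies in the relative interior of $I$, as it does when $\dim I=0$. If $b_k=b$, take $\bar x^k=x^k$. Otherwise put $s_k=|b_k-b|^{1/2}$. For large $k$, the point $b+(1-s_k)(b-b_k)/s_k$ lies in $I$, so it equals $\int a[y^k]\dif t$ for a selection $y^k$. Lyapunov's theorem gives a set $E_k$ of measure $s_kT$ such that
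$$
\int_{E_k}(a[y^k]-a[x^k])\dif t=s_k\int_0^T(a[y^k]-a[x^k])\dif t=b-b_k.
$$
Take $\bar x^k=y^k$ on $E_k$ and $\bar x^k=x^k$ elsewhere. For the finitely many remaining $k$, take any selection with integral $b$.

If $b$ is not in the relative interior, choose a linear functional $\ell$ that is nonconstant on $I$ and attains its maximum over $I$ at $b$. Let $Z'(t)$ be the set of maximizers of $\ell(a(\cdot,t))$ on $Z(t)$. The nonnegative functions $\max_{Z(t)}\ell(a(\cdot,t))-\ell(a(x^k(t),t))$ have integrals tending to zero. By compactness of $Z(t)$, it follows that $\dist(x^k(\cdot),Z'(\cdot))\to0$ in measure. The integral set of $Z'$ lies in a proper face of $I$, so the induction hypothesis applies to $Z'$.
\end{proof}

\begin{theorem}\label{thm:finite}
Assume (H1) and (H2). If the memory is finite, every AKKT sequence is shadowed.
\end{theorem}
\begin{proof}
It suffices to show that every subsequence has a shadowed subsequence. We may therefore assume that $Bf[x^k]\to b$, $Af[x^k]\to c$ and $\eta^k\to\eta$. Then $c\in C$, $\eta\in N_C(c)$, and
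$$
w^k\to w:=B^*\nabla G_0(b)+A^*\eta\quad\text{in }L^2.
$$
We may also assume that $w^k\to w$ and $r(x^k,w^k,\cdot)\to0$ almost everywhere. For almost every $t$, all cluster points of $x^k(t)$ then lie in $Z(t)=\Gamma(w(t),t)$. Thus $Z(t)$ is nonempty and $\dist(x^k(t),Z(t))\to0$.

The map $(B,A)$ has the form $z\mapsto\int\Theta(t)z(t)\dif t$ for a square integrable matrix function $\Theta$. Lemma~\ref{lem:open}, with $a=\Theta f$, gives selections $\bar x^k$ of $Z$ such that $Bf[\bar x^k]=b$, $Af[\bar x^k]=c$ and $\bar x^k-x^k\to0$ in measure. Each $\bar x^k$ is feasible and satisfies \eqref{eq:stat} with $\eta$ and $w$.
\end{proof}

\section{Shadowing with arbitrary memory}\label{sec:main}

The preceding proof keeps the costate fixed and corrects finitely many integrals. For memory of infinite rank, such a correction may be impossible.

\begin{example}\label{ex:bolza}
Consider Bolza's problem
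$$
\text{minimize}\ \int_0^1\big((x^2-1)^2+y^2\big)\dif t,\qquad
y(t)=\int_0^tx(s)\dif s,\quad y(1)=0,\quad |x|\le2.
$$
Its memory is convex and (H1)--(H3) hold. The infimum is zero and is not attained. An almost everywhere limit of a minimizing sequence would be optimal, so no minimizing sequence has an almost everywhere convergent subsequence. The infimum is still not attained after adding $c_0+c_1x+c_2x^2$, with $|c_2|<1$, to the integrand.
\end{example}

We shall therefore let the costate move, and follow the local minimizers of the Hamiltonian as it does.

\begin{definition}
A \emph{valley} at time $t$ is a compact connected subset of $\Lambda(\omega,t)$, for some $\omega\in\R^d$, that has more than one point and on which $H(\cdot,\omega,t)$ is constant. The \emph{no-valley condition} holds if, for almost every $t$, there is no valley at time $t$.
\end{definition}

This condition does not involve $G$, $A$ or $C$. It allows degenerate minimizers, ties between separate minimizers, and constraints that satisfy no constraint qualification.

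Let $\mathcal O$ be the countable family of finite unions of open balls with rational centres and radii. We call $\xi\in S(t)$ \emph{$\varepsilon$-trapped at $(\omega,t)$} if there is $O\in\mathcal O$ such that
$$
\xi\in O,\qquad \diam O<\varepsilon,\qquad
H(\xi,\omega,t)<\min_{S(t)\cap\partial O}H(\cdot,\omega,t),
$$
where $\min\emptyset=+\infty$. For fixed $t$, this property is open in $(\xi,\omega)\in S(t)\times\R^d$. The minimum of $H$ over the intersection of $S(t)$ with a fixed compact set is measurable in $(\omega,t)$. Hence the property is jointly measurable. The graph of $\Lambda$ is measurable for the same reason, since local minimality can be tested on rational balls.

\begin{lemma}\label{lem:trap}
Assume the no-valley condition, and let $\varepsilon,N>0$.
\begin{itemize}
\item[(a)] If $\xi$ is $\varepsilon$-trapped at $(\omega,t)$, there is $\zeta\in\Lambda(\omega,t)$ with $|\zeta-\xi|<\varepsilon$ and $H(\zeta,\omega,t)\le H(\xi,\omega,t)$.
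\item[(b)] If there is no valley at time $t$, every point of $\Lambda(\omega,t)$ is $\varepsilon$-trapped at $(\omega,t)$, and $\Lambda(\cdot,t)$ is lower semicontinuous.
\item[(c)] There are $\sigma\in(0,1/2)$ and a set $E$ with $\meas E\le\varepsilon$ such that, for $t\notin E$ and $|\omega|\le N$, every $\xi\in S(t)$ with $H(\xi,\omega,t)\le\mu(\omega,t)+\sigma$ is $\varepsilon$-trapped at $(\omega,t)$.
\end{itemize}
\end{lemma}
\begin{proof}
(a) Minimize $H(\cdot,\omega,t)$ on $S(t)\cap\cl O$. A minimizer cannot lie on $\partial O$, so it is a local minimizer on $S(t)$.

(b) Let $\xi\in\Lambda(\omega,t)$. Choose $s\in(0,\varepsilon/2)$ such that $\xi$ minimizes $H(\cdot,\omega,t)$ on $S(t)\cap\bar B(\xi,2s)$. The compact set
$$
M=\{\zeta\in S(t)\cap\bar B(\xi,s): H(\zeta,\omega,t)=H(\xi,\omega,t)\}
$$
consists of local minimizers, so it is totally disconnected. Hence $\xi$ lies in a set $M_0\subset M\cap B(\xi,s)$ that is open and closed in $M$. Choose $O\in\mathcal O$ containing $M_0$, with $\cl O\subset B(\xi,s)$ and $\cl O$ disjoint from $M\setminus M_0$. The compact set $S(t)\cap\partial O$ misses $M$, so $\xi$ is $\varepsilon$-trapped. It remains so for all nearby $\omega$. Since $\varepsilon$ is arbitrary, (a) gives lower semicontinuity.

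(c) Let $E_\sigma$ be the set of times at which the assertion fails for a given $\sigma$. It is the projection of a measurable set, and it decreases as $\sigma\downarrow0$. Fix a time with no valley. The pairs $(\xi,\omega)$ with $\xi\in S(t)$, $|\omega|\le N$ and $\xi$ not $\varepsilon$-trapped form a compact set. By (b), the continuous function $H-\mu$ is positive there. Thus $t\notin E_\sigma$ for small $\sigma$, and $\meas E_\sigma\to0$.
\end{proof}

A \emph{rule} is a measurable set $Q$ of triples $(\xi,\omega,t)$, open in $(\xi,\omega)$ for each $t$, such that
$$
\Lambda_Q(\omega,t)=\{\xi\in\Lambda(\omega,t):(\xi,\omega,t)\in Q\}
$$
is nonempty for almost every $t$ and all $\omega$.

\begin{lemma}\label{lem:select}
Assume the no-valley condition. Let $Q$ be a rule, $K$ a compact metric space, and $\kappa\mapsto w_\kappa$ a continuous map from $K$ to $L^2$. There is a continuous map $U:K\to L^1([0,T];\R^n)$ such that, for every $\kappa$,
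$$
U(\kappa)(t)\in\cl\Lambda_Q(w_\kappa(t),t)\quad\text{a.e.}
$$
\end{lemma}
\begin{proof}
Let $\mathcal F(\kappa)$ be the set of measurable selections of $t\mapsto\cl\Lambda_Q(w_\kappa(t),t)$. It is nonempty, closed and decomposable. By Lemma~\ref{lem:trap}(b) and the openness of $Q$, the map $\cl\Lambda_Q(\cdot,t)$ is lower semicontinuous for almost every $t$.

If $\kappa_j\to\kappa$ and $x\in\mathcal F(\kappa)$, then
$$
\dist_{L^1}(x,\mathcal F(\kappa_j))=\int_0^T\dist\big(x(t),\Lambda_Q(w_{\kappa_j}(t),t)\big)\dif t.
$$
The integrands are bounded by $\diam X$. They tend to zero almost everywhere along any subsequence for which $w_{\kappa_j}\to w_\kappa$ almost everywhere. Hence the integrals tend to zero. Thus $\mathcal F$ is lower semicontinuous, and Theorem~\ref{thm:fry} applies.
\end{proof}

\begin{lemma}\label{lem:fix}
Assume (H3) and the no-valley condition. There is $R>0$ with the following property. For every rule $Q\subset\{H<\mu+1\}$, there are a feasible $x$ and $\eta\in N_C(Af[x])$ such that $\|\eta\|<R$ and
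$$
x(t)\in\cl\Lambda_Q(w(t),t)\quad\text{a.e.},\qquad w=\nabla G(f[x])+A^*\eta.
$$
In particular, $x$ is a stationary solution.
\end{lemma}
\begin{proof}
Let $C-AV$ contain the ball of radius $s>0$ about the origin, and put
$$
M=T\Big(2\sup_{X\times[0,T]}|\phi|+1\Big)+\diam V\,\sup_V\|\nabla G\|,\qquad R=\frac Ms+1.
$$
Let $K=V\times\{\eta\in Y^*:\|\eta\|\le R\}$, with the product of the weak and weak-$*$ topologies. It is convex, compact and metrizable. By (H2), $(z,\eta)\mapsto\nabla G(z)+A^*\eta$ is continuous from $K$ to $L^2$. Let $U$ be given by Lemma~\ref{lem:select}. By dominated convergence, $f[U(\cdot)]$ is continuous from $K$ to $V$.

The function $\psi=R\dist(\cdot,C)$ is convex and $R$-Lipschitz. Since $A$ is compact, the map
$$
(z,\eta)\ \longmapsto\ \{f[U(z,\eta)]\}\times\partial\psi(Az)
$$
has a closed graph and nonempty convex values in $K$. By the Kakutani-Fan-Glicksberg theorem \cite{Glicksberg}, it has a fixed point $(z,\eta)$. Set $x=U(z,\eta)$, so that $z=f[x]$ and the required pointwise inclusion holds. The subgradient inequality gives
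\begin{equation}\label{eq:sub}
\langle\eta,c-Az\rangle\le-R\dist(Az,C)\qquad\text{for all }c\in C.
\end{equation}

It remains to bound $\eta$ and prove feasibility. Since $H(x(t),w(t),t)\le\mu(w(t),t)+1$, we have
$$
w(t)\cdot\big(z(t)-f(\xi,t)\big)\le2\sup_{X\times[0,T]}|\phi|+1\qquad\text{for all }\xi\in S(t).
$$
Taking convex combinations and integrating yields $\langle\eta,Az-Az'\rangle\le M$ for all $z'\in V$. Adding \eqref{eq:sub}, we obtain $\langle\eta,c-Az'\rangle\le M$ for all $c\in C$ and $z'\in V$. Hence $\|\eta\|\le M/s<R$.

Now \eqref{eq:sub} implies $R\dist(Az,C)\le\|\eta\|\dist(Az,C)$. Therefore $Az\in C$ and $\eta\in N_C(Az)$. Stationarity follows from Lemma~\ref{lem:gamma}.
\end{proof}

The first consequence requires no convexity of $G$.

\begin{theorem}\label{thm:exist}
Assume (H1)--(H3) and the no-valley condition. For every $\varepsilon\in(0,1]$, (CTP) has a stationary solution $x$, with a costate $w$, such that
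$$
H(x(t),w(t),t)\le\mu(w(t),t)+\varepsilon\quad\text{a.e.}
$$
\end{theorem}
\begin{proof}
The set $Q=\{H<\mu+\varepsilon\}$ is a rule, because it admits every global minimizer. Apply Lemma~\ref{lem:fix}.
\end{proof}

In particular, the problem is feasible and $P^*$ is finite. We now come to the main result. The constant $R$ is that of Lemma~\ref{lem:fix}.

\begin{theorem}\label{thm:main}
Assume (H1)--(H3), the no-valley condition, and that the memory is convex.
\begin{itemize}
\item[(a)] For every $\varepsilon>0$ there is $\theta>0$ with the following property. If $\hat x$ is a measurable selection of $S$ with
$$
P(\hat x)+R\dist(Af[\hat x],C)\le P^*+\theta,
$$
then there is a stationary solution $x$ such that
$$
\meas\{t:|x(t)-\hat x(t)|>\varepsilon\}\le3\varepsilon,\qquad P(x)\le P^*+\varepsilon.
$$
\item[(b)] Every minimizing sequence is shadowed by stationary solutions $\bar x^k$ with $P(\bar x^k)\to P^*$. In particular, $P^*$ is the infimum of $P$ over the stationary solutions.
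\end{itemize}
\end{theorem}
\begin{proof}
(a) The costates $w=\nabla G(z)+A^*\eta$, with $z\in V$ and $\|\eta\|\le R$, form a bounded subset of $L^2$. Choose $N$ such that $\meas\{|w|>N\}\le\varepsilon$ for all of them. Take $\sigma$ and $E$ from Lemma~\ref{lem:trap}(c), and set
$$
\theta=\frac{\sigma\varepsilon}{1+T}.
$$

Given $\hat x$, write $\hat H(\omega,t)=H(\hat x(t),\omega,t)$. Let $Q$ be the set of triples $(\xi,\omega,t)$ that satisfy
\begin{equation}\label{eq:rule1}
H(\xi,\omega,t)<\min\{\mu(\omega,t)+2\sigma,\ \hat H(\omega,t)+\theta\}
\end{equation}
and at least one of the conditions
\begin{equation}\label{eq:rule2}
t\in E,\qquad |\omega|>N,\qquad |\xi-\hat x(t)|<\varepsilon,\qquad H(\xi,\omega,t)<\hat H(\omega,t)-\sigma.
\end{equation}
This set is measurable and open in $(\xi,\omega)$. If $t\in E$, or $|\omega|>N$, or $\hat H(\omega,t)>\mu(\omega,t)+\sigma$, every global minimizer belongs to $\Lambda_Q(\omega,t)$. In the remaining case $\hat x(t)$ is $\varepsilon$-trapped, and the local minimizer given by Lemma~\ref{lem:trap}(a) belongs to $\Lambda_Q(\omega,t)$. Thus $Q$ is a rule, and $Q\subset\{H<\mu+1\}$.

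Let $x,\eta,w$ be given by Lemma~\ref{lem:fix}, and put
$$
J=\{t\notin E: |w(t)|\le N,\ |x(t)-\hat x(t)|>\varepsilon\}.
$$
Taking closures in \eqref{eq:rule1} and \eqref{eq:rule2}, we see that $\hat H(w(t),t)-H(x(t),w(t),t)$ is at least $-\theta$ almost everywhere, and at least $\sigma$ almost everywhere on $J$.

Since $G$ is convex, $\eta\in N_C(Af[x])$ and $\|\eta\|<R$,
\begin{align*}
G(f[\hat x])-G(f[x])&\ge\langle\nabla G(f[x]),f[\hat x]-f[x]\rangle,\\
R\dist(Af[\hat x],C)&\ge\langle A^*\eta,f[\hat x]-f[x]\rangle.
\end{align*}
Adding the integrals of $\phi$ gives
\begin{equation}\label{eq:convex}
P(\hat x)+R\dist(Af[\hat x],C)-P(x)\ge\int_0^T\big(\hat H(w,t)-H(x,w,t)\big)\dif t.
\end{equation}
The right side is at least $\sigma\meas J-\theta T$. Therefore
$$
\big(P(x)-P^*\big)+\sigma\meas J\le\theta(1+T)=\sigma\varepsilon.
$$
Both terms on the left are nonnegative, because $x$ is feasible. Hence $P(x)\le P^*+\varepsilon$ and $\meas J\le\varepsilon$. The set $\{|x-\hat x|>\varepsilon\}$ is contained in $J\cup E\cup\{|w|>N\}$, which proves (a).

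(b) Let $\{x^k\}$ be a minimizing sequence, and let $\hat x^k(t)$ be a measurable nearest point of $S(t)$ to $x^k(t)$. Along any subsequence on which the constraint violations vanish almost everywhere, compactness of $X$ gives $\hat x^k-x^k\to0$ almost everywhere. Thus $\hat x^k-x^k\to0$ in measure. By dominated convergence, $\phi[\hat x^k]-\phi[x^k]$ and $f[\hat x^k]-f[x^k]$ tend to zero in the mean square. Since $G$ is Lipschitz on bounded sets,
$$
\limsup_k\big(P(\hat x^k)+R\dist(Af[\hat x^k],C)\big)\le P^*.
$$
Apply (a) with $\varepsilon=\varepsilon_k$ tending to zero sufficiently slowly.
\end{proof}

\begin{remark}
Suppose in addition that the sets $\Lambda(\omega,t)$ are closed, for instance finite. Then $x(t)$ is itself a local minimizer of the Hamiltonian. Inequality \eqref{eq:convex} holds for any feasible function in place of $\hat x$. Hence the shadowing solutions are optimal in tubes of positive, time-dependent radius.
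\end{remark}

The theorem applies to Example~\ref{ex:bolza}, whose Hamiltonian is a quartic in one variable. The next two examples show that neither of its structural hypotheses can be omitted. In both, $T=1$, $Y=\{0\}$, CCP holds, and $r_k$ denotes the $k$th Rademacher function.

\begin{example}
Minimize $\int_0^1y^2\dif t$, where $y(t)=\int_0^tx(s)\dif s$ and $|x|\le1$. The memory is convex, but $[-1,1]$ is a valley for $\omega=0$. The problem is strictly convex, so its only KKT solution is $x=0$. The minimizing sequence $\{r_k\}$ is not shadowed.
\end{example}

\begin{example}\label{ex:nonconvex}
Impose $x_1^2=1$ and $|x_2|\le1$. With $y(t)=\int_0^tx_1(s)\dif s$ and $b=\int_0^1x_2\dif t$, let
$$
P(x)=\int_0^1x_2^2\dif t-b^2+(2+b)\|y\|_{L^2}^2\ \ge0.
$$
Take $\phi=\xi_2^2$ and $f=\xi$. Each Hamiltonian has exactly two local minimizers, but $G$ is not convex. At a KKT solution, $x_2(t)$ is the projection of $b-\|y\|_{L^2}^2/2$ on $[-1,1]$. It is therefore constant and equal to $b$. Since $y\ne0$, this forces $x_2=-1$. The sequence $(r_k,0)$ is both minimizing and AKKT, and it is not shadowed.
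\end{example}

For nonconvex memory, stationary solutions can still approach the optimal value. Let $Y=\{0\}$, and let $\hat V$ be the set of measurable selections $\hat z=(z_0,z)$ of $\co(\phi,f)(S(t),t)$, with the weak topology. The \emph{relaxed problem} is to minimize $\hat P(\hat z)=\int z_0\dif t+G(z)$ on $\hat V$. Its \emph{extremals} are the zeros of the nonnegative continuous function
$$
\Delta(\hat z)=\int_0^T\big(z_0+w\cdot z-\mu(w,t)\big)\dif t,\qquad w=\nabla G(z).
$$
Since $\hat V$ is convex, every local minimizer is an extremal.

\begin{theorem}\label{thm:nonlinear}
Assume (H1), (H2), the no-valley condition, and $Y=\{0\}$. Let $\hat z^*$ be a local minimizer of the relaxed problem that is isolated among its extremals, both in the weak topology. Then there are stationary solutions $x^k$ with $(\phi[x^k],f[x^k])\rightharpoonup\hat z^*$. If $\hat z^*$ is a global minimizer, then $P(x^k)\to P^*$.
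\end{theorem}
\begin{proof}
For an orthonormal basis $\{b_j\}$, the norm $(\sum_j2^{-j}\langle\cdot,b_j\rangle^2)^{1/2}$ induces the weak topology on $\hat V$. Thus $\hat V$ is a compact convex subset of the corresponding completion. Let $d(\hat z)$ be the distance to $\hat z^*$ in this norm, and subtract a constant so that $\hat P(\hat z^*)=0$.

Choose $s>0$ such that $\hat z^*$ is a minimizer, and the only extremal, in $\{d\le3s\}$. Then $\hat P$ and $\Delta$ are positive on $\{0<d\le2s\}$. By compactness and continuity, we can choose successively:
\begin{itemize}
\item $\beta>0$ such that $\hat P\ge\beta$ on $\{s\le d\le2s\}$;
\item $s_1\in(0,s)$ such that $\hat P<\beta$ on $\{d<s_1\}$;
\item an arbitrary $s_0\in(0,s_1)$, and $\beta_0\in(0,\beta]$ such that $\hat P\ge\beta_0$ on $\{s_0\le d\le2s\}$;
\item $\gamma>0$ such that $\Delta\ge\gamma$ on $\{d\le2s,\ \hat P\ge\beta_0/2\}$.
\end{itemize}
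Apply Lemma~\ref{lem:select} with $K=\hat V$, $w_{\hat z}=\nabla G(z)$ and $Q=\{H<\mu+\gamma/(4T)\}$. The map $F=(\phi[U],f[U]):\hat V\to\hat V$ is continuous, and
$$
\langle\nabla\hat P(\hat z),F(\hat z)-\hat z\rangle\le-\Delta(\hat z)+\gamma/4.
$$

Put $\Phi(\hat z)=\hat z+\alpha(F(\hat z)-\hat z)$. The gradient of $\hat P$ is uniformly continuous on $\hat V$. We may therefore fix $\alpha\in(0,1)$ so small that $\alpha\gamma<\beta_0$, every step of $\Phi$ has length less than $s$, and
$$
\hat P(\Phi(\hat z))\le\hat P(\hat z)+\alpha\big(\gamma/2-\Delta(\hat z)\big)\qquad\text{on }\hat V.
$$
At a point with $d<s$ and $\hat P\ge\beta_0/2$, one step lowers $\hat P$ by at least $\alpha\gamma/2$. At a point with $d<s$ and $\hat P<\beta_0/2$, the new value is less than $\beta_0$. In both cases the new point has $d<2s$. By the choice of $\beta$, the sets $\{d<s,\ \hat P<\beta\}$ and $\{d<s,\ \hat P<\beta_0\}$ are thus invariant. Every orbit in the first enters the second within a bounded number of steps, and the second lies in $\{d\le s_0\}$.

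Theorem~\ref{thm:horn}, with $K_0=\{d\le s_0\}$, $K_1=\{d<s_1\}$ and $K_2=\hat V$, gives a point $\hat z\in K_0$ with $F(\hat z)=\hat z$. Then $x=U(\hat z)$ satisfies $(\phi[x],f[x])=\hat z$ and \eqref{eq:stat}. Letting $s_0\to0$ proves the first assertion. For the second, note that $P^*\le P(x^k)\to\min\hat P\le P^*$.
\end{proof}

We can now state convergence results for the unmodified augmented Lagrangian method. No limit point is assumed to exist.

\begin{corollary}
Assume (H1) and (H2), with $Y$ a Hilbert space. A sequence $\{x^k\}\subset\mathcal X$ generated by the method is shadowed in each of the following cases.
\begin{itemize}
\item[(a)] The memory is finite, $\nabla_xL_{\rho_k}(x^k,\lambda^k)\to0$ in measure, $\dist(c(x^k),D)\to0$, and $\{\eta^k\}$ is bounded.
\item[(b)] The memory is convex, (H3) and the no-valley condition hold, and $x^k$ minimizes $L_{\rho_k}(\cdot,\lambda^k)$ on $\mathcal X$ up to an error $\varepsilon_k\to0$.
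\end{itemize}
\end{corollary}
\begin{proof}
If $\{\rho_k\}$ is bounded, the update rule gives $e^k\to0$. Otherwise $\rho_k\to\infty$.

(a) Since $\|e^k\|\le\dist(c(x^k),D)+\|\lambda^k\|/\rho_k$, we have $e^k\to0$ in both cases. The gradient of $L_{\rho_k}$ is $\nabla_\xi H(x^k,w^k,t)+\nabla_\xi h^\top u^k+\nabla_\xi g^\top v^k$, and $(u^k,v^k,\eta^k)\in N_D(c(x^k)-e^k)$. Where $v_j^kg_j^->0$, the corresponding component of $e^k$ equals $g_j$, and $v_j^k$ is at most its safeguarded estimate. Thus $v^k\cdot g^-\to0$ in measure. The sequence is AKKT, and Theorem~\ref{thm:finite} applies.

(b) For feasible $x$ we have $L_\rho(x,\lambda)\le P(x)$. Hence
$$
P(x^k)+\langle\lambda^k,e^k\rangle+\frac{\rho_k}{2}\|e^k\|^2=L_{\rho_k}(x^k,\lambda^k)\le P^*+\varepsilon_k.
$$
As $P$ is bounded on $\mathcal X$, this gives $e^k\to0$ also when $\rho_k\to\infty$. It then gives $\limsup P(x^k)\le P^*$. The sequence is minimizing, and Theorem~\ref{thm:main} applies.
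\end{proof}

\section{Sufficient criteria for the no-valley condition}\label{sec:criteria}

The first criterion shows that valleys are exceptional. The perturbation has finitely many parameters and does not depend on time.

\begin{theorem}\label{thm:generic}
Assume (H1). For Lebesgue almost every polynomial $\pi$ on $\R^n$ of degree at most $d+1$, the no-valley condition holds for the integrand $\phi(\xi,t)+\pi(\xi)$.
\end{theorem}
\begin{proof}
Let $\psi(\xi)\in\R^N$ list the monomials of degree at most $d+1$, and write $\pi=c\cdot\psi$. Fix $t$ and a closed rational ball $B$ that meets $S(t)$. The function
$$
(c,\omega)\longmapsto\min_{\xi\in S(t)\cap B}\{\phi(\xi,t)+c\cdot\psi(\xi)+\omega\cdot f(\xi,t)\}
$$
is finite and concave on $\R^{N+d}$. Each minimizer $\xi$ provides the supergradient $(\psi(\xi),f(\xi,t))$. By Lagrange interpolation, the values of $\psi$ at $d+2$ distinct points are linearly independent. If there are $d+2$ minimizers, the superdifferential therefore has dimension at least $d+1$.

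For a concave function on $\R^{N+d}$, the set of points with this property has $\sigma$-finite $(N-1)$-dimensional Hausdorff measure \cite{Alberti,AK}. Its projection on the $c$ variable is a null subset of $\R^N$.

Let $\mathcal E$ be the set of pairs $(t,c)$ for which some $\omega$ and some rational ball give at least $d+2$ minimizers. It is a countable union of projections of measurable sets, so it is Lebesgue measurable. Its sections at fixed $t$ are null. By Fubini's theorem, for almost every $c$ we have $(t,c)\notin\mathcal E$ for almost every $t$.

Suppose that the perturbed problem has a valley $Z$ at time $t$. Take $\xi\in Z$ and a rational ball $B$, with $\xi$ in its interior, such that $\xi$ is a minimizer on $S(t)\cap B$. The set $Z$ has no isolated points, so $Z\cap B$ consists of infinitely many minimizers. Hence $(t,c)\in\mathcal E$.
\end{proof}

The following criteria apply to a given problem.

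\begin{theorem}
Assume (H1). The no-valley condition holds if, for almost every $t$, one of the following is true.
\begin{itemize}
\item[(a)] $n=1$, the functions $\phi(\cdot,t)$ and $f(\cdot,t)$ are real analytic, and $\partial_\xi\phi(\cdot,t)$ is not a linear combination of the functions $\partial_\xi f_i(\cdot,t)$.
\item[(b)] $S(t)$ is a finite union of polytopes, $\phi(\cdot,t)$ is a polynomial of degree $s\ge2$ with leading form $\phi_s$, and the $f_i(\cdot,t)$ are polynomials of lower degree. Moreover, for each face of positive dimension, the restriction of $\phi_s$ to its direction space has no nonzero complex critical point.
\end{itemize}
\end{theorem}
\begin{proof}
(a) A valley would be an interval on which $H(\cdot,\omega,t)$ is constant. By analyticity, $\partial_\xi\phi+\omega\cdot\partial_\xi f$ would vanish identically.

(b) A local minimizer is a vertex or a critical point of $H(\cdot,\omega,t)$ on the affine hull of a face of dimension $j\ge1$. In affine coordinates, the gradient of this restriction extends to a polynomial map $\mathbb C^j\to\mathbb C^j$. Its leading homogeneous part, of degree $s-1$, vanishes only at the origin. Its zero set is therefore a bounded complex algebraic set, and hence finite. Thus $\Lambda(\omega,t)$ is finite.
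\end{proof}

Part (b) applies, for example, when $f$ is affine, $\phi$ is a definite quadratic, and $S(t)$ is any finite union of polytopes.

\section{Conclusion}

In nonconvex continuous-time programming, the iterates of the augmented Lagrangian method need not have an almost everywhere limit point. Shadowing provides a conclusion about ordinary solutions in its place. It holds for all AKKT sequences, in the sense of Definition~\ref{def:seq}, when the memory is finite. It holds for all minimizing sequences when the memory is convex and (H3) and the no-valley condition are satisfied. In the latter case, under CCP, the exact KKT solutions determine the optimal value even when that value is not attained.

The results have limits. For memory of infinite rank we prove shadowing only for minimizing sequences, so the algorithmic consequence requires approximately global solutions of the subproblems. Example~\ref{ex:nonconvex} rules out an unrestricted extension to AKKT sequences. The shadowing solutions come from a fixed point theorem, and no procedure for computing them is given. Mixed constraints, in which $S(t)$ depends on the state, are not covered. We also do not know whether the isolation hypothesis can be removed from the assertion about optimal values in Theorem~\ref{thm:nonlinear}.

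\end{document}
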